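# Approximation Algorithms for Asymmetric Max-Min Diversification: A Domination and Swap Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a diverse subset of data is a basic task in machine learning. In a symmetric metric, max-min diversification has approximation ratio $2$, and this is best possible. We study the asymmetric version, where distances obey only the directed triangle inequality. The best known ratio for selecting $k$ of $n$ points is $6k$, and it has been open whether a constant ratio is possible. We answer this negatively by an approximation-preserving reduction from directed feedback vertex set. We also show that a ratio linear in $k$ can be beaten. We give a randomized $O(k^{2/3}\log n)$-approximation and a deterministic $O(\sqrt n)$-approximation in polynomial time, and a $27$-approximation in time $2^{O(k^2\log k)}\mathrm{poly}(n)$. The algorithms work in a threshold digraph. There, a dominating solution can be found by matching, while a solution that is out of reach of matching can swap two of its points for many new ones.

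## Introduction

Data summarization, retrieval and recommendation all call for a small set of mutually dissimilar items. Max-min diversification asks for $k$ points whose smallest pairwise distance is as large as possible. For symmetric metrics, farthest-point insertion gives ratio $2$, and any smaller ratio would imply $\mathcal P=\mathcal{NP}$ (Tamir 1991; Ravi, Rosenkrantz, and Tayi 1994).

Many natural dissimilarities satisfy the triangle inequality but are not symmetric. Examples include distances in link graphs, expected hitting times, the one-sided Hausdorff distance and the max-divergence between distributions. Kumpulainen, Adriaens, and Tatti (2024) introduced *asymmetric max-min diversification* (AMMD) for such data and gave a $6k$-approximation. The only known lower bound has been the factor $2$ of the symmetric case. This paper narrows the gap from both sides, and in particular settles whether a constant ratio exists.

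**Related Work.** The closest work is that of Kumpulainen et al., which to our knowledge has not been improved. We take three ingredients from it: merging points that are close in both directions, computing a maximum antichain, and selecting alternate vertices of a shortest path. Recent progress on diversification with group quotas concerns symmetric metrics (Mahabadi, Narayanan, and Sivashankar 2026; Mestre, Trinh, and Wirth 2026). For the related asymmetric $k$-center problem, the approximability is essentially $\log^* n$ (Archer 2001; Chuzhoy et al. 2005).

Our approach has parallels with the work of Jia et al. (2026) on $k$-center with cannot-link constraints. They build a threshold graph on groups of mutually exclusive points, certify a *dominating* set of centers through *matchings*, and improve it by a *swap* that removes two points and inserts one. We work with analogous notions in digraphs, without using any lemma of that paper. Domination is what allows a matching to find our solution. Our swap removes two points and inserts half of a long path, and its surplus pays for the points lost elsewhere.

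Our cutting procedure uses exponentially distributed radii (Bartal 1996), a random order of centers (Călinescu, Karloff, and Rabani 2005) and backwards analysis (Seidel 1993). Charging cuts to lost reachability goes back to work on directed multicut (Gupta 2003). The new point is that the number of charges is controlled by the size of a stable set, and depends only logarithmically on the number of vertices. The layering in our local search resembles the chains used by Harutyunyan et al. (2019) to color dense digraphs.

**Our Results and Contribution.**

- **No constant ratio.** For every integer $\ell\ge2$, an $\ell$-approximation for AMMD gives an $\ell$-approximation for directed feedback vertex set (Thm. 5). By the known hardness of that problem, AMMD has no polynomial-time constant-factor approximation (Cor. 6).
- **Sublinear ratios.** AMMD has a randomized $O(k^{2/3}\log n)$-approximation (Thm. 14) and a deterministic $(6\lceil\sqrt n\rceil+12)$-approximation (Thm. 9). Both run in polynomial time and return exactly $k$ points. The first improves on $6k$ once $k\gg\log^3 n$.
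- **A constant ratio for small $k$.** A local search gives ratio $27$ in time $2^{O(k^2\log k)}\mathrm{poly}(n)$ (Thm. 18).

We do not determine the exact order of the best polynomial-time ratio.

## Preliminary

The input is a set $P$ of $n$ points, an integer $2\le k\le n$, and a function $d:P\times P\to\mathbb R_{\ge0}$ with $d(p,p)=0$ and $d(p,r)\le d(p,q)+d(q,r)$. The diversity of $S\subseteq P$ is
$$\mathrm{div}(S)=\min\{d(p,q):p,q\in S,\ p\ne q\},$$
where both orders of each pair count. AMMD maximizes $\mathrm{div}(S)$ subject to $|S|=k$. We denote the optimum by $opt$ and assume $opt>0$. A set has ratio $\alpha$ if its diversity is at least $opt/\alpha$.

All paths, walks and cycles are directed. In a digraph $G$, $\mathrm{dist}(u,v)$ is the least number of arcs on a path from $u$ to $v$, and is $\infty$ if there is none. It always refers to $G$ itself, even after vertices are deleted. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighbors of $v$. Two vertices are *adjacent* if an arc joins them in either direction, and $N[Q]$ consists of $Q$ and all vertices adjacent to it.

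A set is *stable* if no two members are adjacent, and is an *antichain* if no member reaches another. Every antichain is stable. A maximum antichain can be computed in polynomial time by contracting the strong components and solving one bipartite matching problem (Dilworth 1950; Fulkerson 1956).

**Definition 1** ($L$-instance). A digraph $G$ on at most $n$ vertices is an *$L$-instance* if it has no cycle with at most $L$ arcs and contains a set $O$ of $k$ vertices with $\mathrm{dist}(o,o')>L$ for all distinct $o,o'\in O$.

The set $O$ is unknown to our algorithms. The two conditions together give:

$$\text{No walk with between 1 and $L$ arcs starts and ends in $O$.}\tag{1}$$

**Lemma 2.** *Given $opt$ and $L$, we can compute in polynomial time an $L$-instance on a subset of $P$ in which every stable set of size $k$ has ratio $3L$.*

*Proof.* Greedily choose a maximal $W\subseteq P$ in which any two distinct points satisfy $\max\{d(u,v),d(v,u)\}\ge opt/3$. Let $G$ have vertex set $W$ and an arc $u\to v$ whenever $u\neq v$ and $d(u,v)<opt/(3L)$. Stable sets have diversity at least $opt/(3L)$.

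A path from $u$ to $v$ with at most $L$ arcs implies $d(u,v)<opt/3$. So the choice of $W$ excludes cycles with at most $L$ arcs.

By maximality, every point has a representative in $W$ at distance less than $opt/3$ in both directions. The representatives $w,w'$ of two optimal points satisfy $d(w,w')>opt/3$. Hence they are distinct and $\mathrm{dist}(w,w')>L$, and we take $O$ to be the set of these representatives. ∎

**Lemma 3.** *In an $L$-instance, take $s\le L$ consecutive vertices of a shortest path of any induced subgraph. Every second one of them, starting with the first, gives a stable set of size $\lceil s/2\rceil$.*

*Proof.* A forward chord would shorten the path. A backward arc would close a cycle with at most $s$ arcs. ∎

**Lemma 4** (Chvátal and Lovász 1974). *Every digraph has a stable set $K$, computable in polynomial time, that every vertex can reach by a path with at most two arcs.*

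## Inapproximability of AMMD

The directed feedback vertex set problem (DFVS) asks for a smallest set of vertices whose removal makes a digraph acyclic.

**Theorem 5.** *Let $\ell\ge2$ be an integer. A polynomial-time $\ell$-approximation for AMMD yields a polynomial-time $\ell$-approximation for DFVS.*

*Proof.* Let $H$ be a digraph on $N$ vertices. We may assume it has no loops, since looped vertices belong to every solution. Its optimum $\tau$ is then at most $N-1$, and we try all values of $\tau$.

For each vertex $a$ of $H$ and each $i\in[\ell]$, create a group $Y_{a,i}=\{(a,i,s):s\in[N]\}$. We call $s$ the label of the point. Build a digraph $G$ with the following arcs:

1. $(a,i,s)\to(a,i,s')$ for $s<s'$;
2. $(a,i,s)\to(a,i+1,s')$ for $i<\ell$ and $s<s'$;
3. $(a,\ell,s)\to(b,1,s')$ for every arc $a\to b$ of $H$ and $s\le s'$.

Set $d=\min\{\mathrm{dist},\ell+1\}$, which satisfies the triangle inequality, and $k=\ell(N-\tau)$.

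(a) *We have $opt=\ell+1$.* Let $F$ be an optimal feedback vertex set. Choose labels $\sigma(a)\in[N]$ for $a\notin F$ such that $\sigma(a)>\sigma(b)$ on every arc $a\to b$ of $H-F$. The set
$$O=\{(a,i,\sigma(a)):a\notin F,\ i\in[\ell]\}$$
has size $k$. Call a point $(a,i,s)$ with $a\notin F$ *high* if $s>\sigma(a)$.

An arc leaving $O$ or a high point ends either at a high point or in a group $Y_{b,1}$ with $b\in F$. No high point lies in $O$. So a path between two points of $O$ must enter such a group $Y_{b,1}$, advance to $Y_{b,\ell}$, and leave it. This takes at least $\ell+1$ arcs, so $\mathrm{div}(O)=\ell+1$.

(b) *An $\ell$-approximate solution gives a small feedback vertex set.* Such a solution $S$ has $\mathrm{div}(S)>1$, so it is stable in $G$. By the arcs of type 1, it has at most one point in each group. Hence it misses exactly $\ell\tau$ groups. Let $F'$ consist of the vertices $a$ for which some $Y_{a,i}$ is missed, so that $|F'|\le\ell\tau$.

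For $a\notin F'$, let $s_{a,i}$ be the label selected in $Y_{a,i}$. The arcs of types 2 and 3 force
$$s_{a,1}\ge\dots\ge s_{a,\ell}>s_{b,1}$$
on every arc $a\to b$ of $H-F'$. Thus $H-F'$ is acyclic. ∎

Approximating DFVS on unweighted digraphs within any fixed constant is hard under the Unique Games Conjecture (Guruswami et al. 2011; Svensson 2013). A recent preprint proves that it is $\mathcal{NP}$-hard (OpenAI 2026).

**Corollary 6.** *Approximating AMMD within any constant is Unique-Games-hard. By the theorem of OpenAI (2026), it is also $\mathcal{NP}$-hard.*

## Approximations for AMMD

We first assume that $opt$ is known, and remove this assumption at the end of the section. By Lem. 2, it suffices to find a stable set of size $k$ in an $L$-instance $G$, with $L$ as small as possible.

### Domination and the Path Swap

If $O$ is an antichain, one matching computation solves the instance. The next lemma shows that this happens on any vertex set that $O$ dominates.

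**Lemma 7.** *Let $L\ge2c+1$ and $O\subseteq W\subseteq V(G)$. Suppose that every $w\in W$ has $\mathrm{dist}(o,w)\le c$ or $\mathrm{dist}(w,o)\le c$ for some $o\in O$. Then $O$ is an antichain of $G[W]$.*

*Proof.* Let $U$ be the set of $w\in W$ with $\mathrm{dist}(o,w)\le c$ for some $o\in O$. Consider an arc $w\to w'$ with $w\in U$ and $w'\in W$. If $w'$ reached $O$ within $c$ arcs, we would contradict (1). Hence $w'\notin O$, and the hypothesis gives $w'\in U$. So a path of $G[W]$ that starts in $O$ stays in $U\setminus O$ after its first vertex. ∎

When $O$ is not an antichain, it leaves a long path undominated, which allows a swap. Let $L$ be even. For each pair with $L<\mathrm{dist}(u,v)<\infty$, fix a shortest path $u=p_0,p_1,p_2,\dots$ to $v$, and put
$$Q(u,v)=\{p_0,p_2,\dots,p_{L-2}\}.$$
By Lem. 3, this is a stable set of size $L/2$.

**Lemma 8** (Path swap). *If $O$ is not an antichain of $G$, there are $u,v\in O$ such that $Q(u,v)$ is defined and $O\cap N[Q(u,v)]\subseteq\{u,v\}$.*

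*Proof.* Choose distinct $u,v\in O$ minimizing $\mathrm{dist}(u,v)$. This distance is finite and exceeds $L$. Let $o\in O\setminus\{u,v\}$ and $p_i\in Q(u,v)$.

If $o=p_i$ or $p_i\to o$, then $\mathrm{dist}(u,o)\le L$, which is impossible. The arc $o\to p_0$ is impossible since $p_0\in O$. An arc $o\to p_i$ with $i\ge2$ would give $\mathrm{dist}(o,v)<\mathrm{dist}(u,v)$, against the choice of $u,v$. ∎

Thus $(O\setminus\{u,v\})\cup Q(u,v)$ is stable and has a surplus of $L/2-2$ points. We can try all pairs $(u,v)$, so we may lose this many points of $O$ and still return $k$ points. Our first algorithm spends the surplus on rounding a linear program.

**Theorem 9.** *AMMD has a deterministic polynomial-time $(6\lceil\sqrt n\rceil+12)$-approximation.*

*Proof.* Let $L=2\lceil\sqrt n\rceil+4$. If $G$ has an antichain of size $k$, return it. Otherwise, for each pair $(u,v)$ with $Q(u,v)$ defined, maximize $\sum_w x_w$ over the vertices of $G-N[Q(u,v)]$ subject to
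$$x_w,\pi_w\ge0,\qquad \pi_w+x_w\le1,\qquad \pi_{w'}\ge\pi_w+x_w-1/L\quad\text{for every arc }w\to w'.$$

For the pair in Lem. 8, the optimum is at least $k-2$. To see this, let $O'=O\setminus\{u,v\}$ and
$$h(w)=\max\Big\{0,\ 1-\min_{o\in O'}\mathrm{dist}(o,w)/L\Big\},$$
with $h=0$ if $O'$ is empty. Take $x$ to be the indicator of $O'$ and $\pi=h-x$. An arc with $w'\notin O'$ satisfies its constraint because $h(w')\ge h(w)-1/L$. An arc with $w'\in O'$ satisfies it because (1) gives $h(w)=0$.

Given an optimal solution, assign to each $w$ the possibly empty interval $[\pi_w,\ \pi_w+x_w-1/L)\subseteq[0,1]$. Adjacent vertices receive disjoint intervals, and the total length is at least $k-2-n/L$. A point covered by the largest number of intervals therefore identifies a stable set of at least this size. Adding $Q(u,v)$ gives at least $k-2-n/L+L/2\ge k$ points. ∎

### Cutting Long Paths

The loss $n/L$ above is too large when $k\ll n$. We now delete a random set $Z$ so that $O\setminus Z$ becomes an antichain, with a loss governed by $k$. The procedure is Alg. 1.

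---

**Algorithm 1:** Cutting long paths.

**Input:** An $L$-instance $G$ and an integer $2\le t\le L$.
**Output:** A vertex set $Z$, or "abort".

1. For every vertex $v$, independently draw integers $X_v,Y_v\ge0$ with
$$\Pr[X_v\ge s]=\Pr[Y_v\ge s]=(1-1/t)^s\qquad(s=0,1,2,\dots).$$
Set $\rho_v=L-Y_v$ and $B_v=\{w:\mathrm{dist}(w,v)\le X_v\}$.
2. Order the vertices uniformly at random.
3. If $X_v\ge\rho_v$ for some $v$, abort.
4. Set $Z\leftarrow\emptyset$. For each $v$ in order, add to $Z$ simultaneously all vertices $z$ that have $\mathrm{dist}(z,v)=\rho_v$ and can reach $B_v$ in $G-Z$.
5. Return $Z$.

---

**Lemma 10.** *Once $v$ has been processed, no vertex $z$ with $\mathrm{dist}(z,v)\ge\rho_v$ reaches $B_v$ in $G-Z$. In particular, at termination $O\setminus Z$ is an antichain of $G-Z$.*

*Proof.* Along an arc, the distance to $v$ drops by at most one. Since $X_v<\rho_v$, a path from $z$ to $B_v$ contains a vertex at distance exactly $\rho_v$ from $v$. If the path survives in $G-Z$, that vertex could reach $B_v$ when $v$ was processed, and was therefore deleted. This is a contradiction.

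For the second claim, note that $v\in B_v$ and $\rho_v\le L$. So $z$ can reach $v$ in $G-Z$ only if $\mathrm{dist}(z,v)<L$. ∎

It remains to bound the probability that a given vertex is deleted.

**Definition 11** (Exposed vertices). Fix a vertex $z$ and a vertex set $A$. A vertex $v\in A$ is *exposed in $A$* if $G$ has a path from $z$ to $B_v$ that avoids $B_u$ for all $u\in A\setminus\{v\}$. It is *deeply exposed in $A$* if such a path can end at a vertex $w$ with $\mathrm{dist}(w,v)\le X_v-t$.

Let $J(z)=\{v:\mathrm{dist}(z,v)\ge\rho_v\}$. For $1\le m\le|J(z)|$, let $J_m(z)$ consist of the first $m$ members of $J(z)$ in the random order, and let $D(z,m)$ count the vertices deeply exposed in $J_m(z)$.

These quantities are defined even if the algorithm aborts, and are computable by graph search. The next two lemmas show that many deeply exposed vertices give a large stable set, while few give a small deletion probability.

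**Lemma 12.** *If Alg. 1 does not abort, then for every $z$ and $m$ we can compute a stable set of size at least $D(z,m)\,t/2$.*

*Proof.* For each deeply exposed $v$, take a shortest path from $z$ to $\{w:\mathrm{dist}(w,v)\le X_v-t\}$ in the subgraph obtained by deleting $B_u$ for all $u\in J_m(z)\setminus\{v\}$. Since $\mathrm{dist}(z,v)\ge\rho_v>X_v$, the path has more than $t$ arcs. Its last $t$ vertices are within distance $X_v-1$ of $v$. By Lem. 3, they contain a stable set $S_v$ of size at least $t/2$.

Let $u\ne v$ be deeply exposed, with $a\in S_u$ and $b\in S_v$. If $a=b$ or $a\to b$, then $\mathrm{dist}(a,v)\le X_v$, so $a\in B_v$. But the path chosen for $u$ avoids $B_v$. Hence the sets $S_v$ are disjoint and their union is stable. ∎

**Lemma 13.** *For every vertex $z$,*
$$\Pr[\text{no abort and }z\in Z]\le\frac4t\ \mathbb E\Big[\sum_{m=1}^{|J(z)|}\frac{D(z,m)}m\Big].$$

*Proof.* Let $A_v$ consist of $v$ and the members of $J(z)$ that precede it. Suppose that $z$ is deleted while $v$ is processed. Then $\rho_v=\mathrm{dist}(z,v)$, and the current graph $G-Z$ has a path from $z$ to $B_v$. By Lem. 10, this path avoids $B_u$ for every $u\in A_v\setminus\{v\}$. So $v$ is exposed in $A_v$. We bound the probability of this event in three steps.

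(a) Whether $v$ is exposed in $A_v$ is independent of $Y_v$. The geometric distribution satisfies $\Pr[\rho_v=\delta]\le\frac1t\Pr[\rho_v\le\delta]$ for every $\delta$. Taking $\delta=\mathrm{dist}(z,v)$ gives
$$\Pr[\rho_v=\mathrm{dist}(z,v),\ v\text{ exposed in }A_v]\le\frac1t\Pr[v\in J(z),\ v\text{ exposed in }A_v].$$

(b) Fix all random choices except $X_v$. This fixes $J(z)$ and $A_v$. Let $\xi$ be the least value of $\mathrm{dist}(w,v)$ over the vertices $w$ that $z$ can reach while avoiding the other balls of $A_v$, with $\xi=\infty$ if there are none. Then $v$ is exposed exactly when $X_v\ge\xi$, and deeply exposed exactly when $X_v\ge\xi+t$. Since $(1-1/t)^t\ge1/4$,
$$\Pr[v\in J(z),\ v\text{ exposed in }A_v]\le4\Pr[v\in J(z),\ v\text{ deeply exposed in }A_v].$$

(c) Summed over $v$, the last probability is the expected number of indices $m$ for which the $m$-th member of $J(z)$ is deeply exposed in $J_m(z)$. Condition on all $X_v,Y_v$ and on the unordered set $J_m(z)$. This determines which of its members are deeply exposed, while its last member is uniformly distributed. So the conditional probability for the index $m$ is $D(z,m)/m$.

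Combining the three steps proves the lemma. ∎

### The Grand Algorithm

Set
$$t=\lceil k^{2/3}\rceil,\qquad\lambda=\lceil1+\ln n\rceil,\qquad L=50t\lambda.$$
Alg. 2 combines the cut with the path swap.

---

**Algorithm 2:** One round of the grand algorithm.

**Input:** An $L$-instance $G$ and the integer $k$.
**Output:** A stable set of size $k$, or "fail".

1. If $G$ has an antichain of size $k$, return it.
2. Run Alg. 1 to obtain $Z$. If it aborts, fail.
3. If $D(z,m)\ge2k/t$ for some $z$ and $m$, return $k$ points of the set from Lem. 12.
4. For each pair $(u,v)$ with $Q(u,v)$ defined, compute a maximum antichain $A$ of $G-Z-N[Q(u,v)]$. If $|A|+L/2\ge k$, return $k$ points of $A\cup Q(u,v)$.
5. Fail.

---

**Theorem 14.** *AMMD has a randomized polynomial-time algorithm that, with probability at least $1-e^{-n}$, returns $k$ points with ratio*
$$150\,\lceil k^{2/3}\rceil\,\lceil1+\ln n\rceil=O(k^{2/3}\log n).$$

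*Proof.* Every set returned by Alg. 2 is stable, and a round takes polynomial time. We show that a round succeeds with probability at least $1/(2n)$. Running $2n^2$ independent rounds and applying Lem. 2 then proves the theorem.

We may assume that Step 1 does not return, so $O$ is not an antichain. An abort requires $X_v\ge L/2$ or $Y_v\ge L/2$ for some $v$. Therefore
$$\Pr[\text{abort}]\le2n\,e^{-25\lambda}\le\frac1{2n}.$$

If Step 3 returns with probability at least $1/(2n)$, we are done. Otherwise, with probability at least $1-1/n$, every $D(z,m)$ is less than $2k/t$. On this event, the sum in Lem. 13 is at most $2k\lambda/t$. The sum is always at most $n$, because $D(z,m)\le m$. As $t\le k$, its expectation is at most
$$2k\lambda/t+1\le3k\lambda/t.$$

Summing Lem. 13 over $z\in O$ and using $k^2\le t^3$, we obtain
$$\mathbb E\big[\,|O\cap Z|\cdot\mathbf 1_{\text{no abort}}\big]\le\frac{12k^2\lambda}{t^2}\le12t\lambda.$$
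By Markov's inequality, with probability at least $\frac12-\frac1{2n}\ge\frac1{2n}$ there is no abort and $|O\cap Z|\le24t\lambda$.

Suppose this happens and Step 4 is reached. Take the pair $(u,v)$ of Lem. 8. By Lems. 8 and 10, $O\setminus(Z\cup\{u,v\})$ is an antichain of $G-Z-N[Q(u,v)]$. Hence
$$|A|+L/2\ge k-2-24t\lambda+25t\lambda\ge k,$$
and the round succeeds. ∎

### Local Search for Small $k$

Our last algorithm constructs groups that behave like cannot-link sets: each contains at most one point of $O$. The groups that meet $O$ are then dominated by $O$, and Lem. 7 applies.

Call a vertex set a *group* if every two of its members are joined, in at least one direction, by a path of $G$ with at most four arcs. In this subsection, $G$ has no cycle with at most four arcs.

Fix a nonempty vertex set $W$, and take all neighborhoods inside $G[W]$. For $y\in W$, let $\overline N[y]$ be the set of vertices of $W$ not adjacent to $y$, including $y$ itself. A set is *thin* if it is contained in some $\overline N[y]$. Thus every vertex of $W$ has a neighbor in every set that is not thin.

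**Definition 15** (Backbone). Introduce symbols $\bot,\top$ with $N^+(\bot)=N^-(\top)=W$ and $\overline N[\bot]=\overline N[\top]=\emptyset$. A *backbone* is a sequence
$$\bot=u_0,\ u_1,\ \dots,\ u_m=\top,$$
with inner elements in $W$, such that none of the sets $M_i=N^+(u_{i-1})\cap N^-(u_i)$ is thin. A *swap* replaces at most one inner element by two consecutive new elements and leaves a backbone.

**Lemma 16.** *In polynomial time we can either find a stable set of size $k$ in $W$, or partition $W$ into levels $V_0,V_1,\dots$ with the following properties:*

1. *Each level is covered by at most $3k^2$ explicitly given thin sets.*
2. *If $w\in V_i$, $w'\in V_j$ and $j\ge i+2$, then $\mathrm{dist}(w,w')\le4$.*

*Proof.* If $W$ is thin, use a single level. Otherwise, start with the backbone $(\bot,\top)$ and perform swaps until none exists. Thinness can be tested by trying all $y$, so a swap can be found in polynomial time.

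(a) *Termination.* We claim that inner elements $u_i,u_j$ with $i<j$ are joined by a walk $u_i\to x\to u_j$. For $j=i+1$, this holds because $M_j\ne\emptyset$. For larger $j$, choose $x\in M_j$ adjacent to $u_i$. By induction, an arc $x\to u_i$ would close a four-arc walk through $u_{j-1}$. So $u_i\to x\to u_j$, as claimed.

Since there are no two-arc cycles, the inner elements are distinct. Each swap lengthens the backbone, so there are at most $n$ swaps.

(b) *The levels.* Put $w$ in $V_i$, where $i$ is the largest index such that $w$ has an in-neighbor in $M_i$, or $i=0$ if there is no such index. Since $w$ has a neighbor in every $M_j$, we obtain for $w\in V_i$
$$\mathrm{dist}(u_{i-1},w)\le2\ \text{ if }i\ge2,\qquad\mathrm{dist}(w,u_j)\le2\ \text{ if }i<j<m.\tag{2}$$
If $w\in V_i$ and $w'\in V_j$ with $j\ge i+2$, then (2) gives a walk with at most four arcs from $w$ through $u_{j-1}$ to $w'$. This proves Property 2.

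(c) *Covering a level.* For any $C\subseteq W$, apply Lem. 4 to $G[C]$. If the resulting set $K$ has at least $k$ vertices, we are done. Otherwise, since there are no cycles with at most three arcs,
$$C\subseteq\bigcup_{z\in K}\big(\overline N[z]\cup(N^-(z)\cap C)\big),\qquad|K|\le k-1.\tag{3}$$
Reversing the arcs gives the same statement with $N^+$ in place of $N^-$.

Fix $i$, and put
$$p=u_{\max\{i-1,0\}},\qquad q=u_{\min\{i+1,m\}},\qquad A=V_i\setminus(\overline N[p]\cup\overline N[q]).$$
By (2) and the absence of short cycles, $A\subseteq N^+(p)\cap N^-(q)$.

Let $A^-$ consist of the vertices $a\in A$ for which $N^-(a)\cap A$ is thin, and define $A^+$ likewise using $N^+$. By (3) and its reversal, each of $A^-$ and $A^+$ is covered by $2(k-1)$ thin sets.

Let $B=A\setminus(A^-\cup A^+)$. For all $a,b\in B$, the set $N^+(a)\cap N^-(b)$ is thin. Otherwise, replacing the part of the backbone strictly between $p$ and $q$ by $a,b$ would be a swap.

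Apply (3) and its reversal to $B$, obtaining sets $K^-$ and $K^+$. Every vertex of $B$ lies in $\overline N[z]$ for some $z\in K^-\cup K^+$, or in $N^+(a)\cap N^-(b)$ for some $a\in K^+$ and $b\in K^-$. So $B$ is covered by $2(k-1)+(k-1)^2$ thin sets.

In total, $V_i$ is covered by at most $2+6(k-1)+(k-1)^2\le3k^2$ thin sets. ∎

**Lemma 17.** *In polynomial time we can either find a stable set of size $k$ in $W$, or partition $W$ into at most $f(k)=2^{O(k\log k)}$ groups.*

*Proof.* An empty set needs no groups. For $k=1$, any vertex of a nonempty set is a solution, so set $f(1)=0$.

For $k\ge2$, apply Lem. 16 and split each level into at most $3k^2$ disjoint thin parts. For a part $T\subseteq\overline N[y]$, recurse on $T\setminus\{y\}$ with parameter $k-1$. A stable set of size $k-1$ found there extends by $y$ to one of size $k$. Otherwise, $T$ is partitioned into at most $f(k-1)+1$ groups, with a singleton for $y$ if $y\in T$.

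Number the groups within each level. Merge groups that have the same number and lie in levels of the same parity. By Property 2, each union is again a group. We may therefore take
$$f(k)=6k^2\big(f(k-1)+1\big).$$
The recursion has depth at most $k$, and calls at the same depth work on disjoint sets. So the running time is polynomial. ∎

**Theorem 18.** *AMMD has a deterministic $27$-approximation that runs in time $2^{O(k^2\log k)}\mathrm{poly}(n)$.*

*Proof.* Take $L=9$ in Lem. 2 and apply Lem. 17 to $V(G)$. If it returns a stable set, we are done. Otherwise, each group contains at most one point of $O$. For every choice of $k$ groups, compute a maximum antichain of the subgraph induced by their union. There are at most $f(k)^k$ choices.

For the $k$ groups that meet $O$, Lem. 7 with $c=4$ shows that $O$ is an antichain of this subgraph. We therefore find a stable set of size $k$, and it has ratio $3L=27$. ∎

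### Without Knowing $opt$

The optimum is one of at most $n^2$ input distances. We run each algorithm with every positive input distance in place of $opt$, and keep the set of largest diversity. If no run succeeds, we return any $k$ points.

For every guess, the digraph of Lem. 2 has no cycle with at most $L$ arcs. This is the only property of the instance used in the running time bounds. The correct guess gives the claimed ratio, so Thms. 9, 14 and 18 hold as stated.

## Conclusion

We showed that asymmetric max-min diversification is at least as hard to approximate as directed feedback vertex set, which rules out a constant ratio in polynomial time. By combining matching with a path swap, we obtained ratios $O(k^{2/3}\log n)$ and $O(\sqrt n)$. A local search that produces dominated groups gives a constant ratio in fixed-parameter time. The order of the best polynomial-time ratio remains open. It is unbounded, and is at most $O(\min\{k,\ k^{2/3}\log n,\ \sqrt n\})$.
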